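\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Dist}{Dist}
\DeclareMathOperator{\env}{env}
\newcommand{\R}{\mathbb{R}}

\title{Undetectable Duality Gaps in Convex Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Giang-Tran, Ho-Nguyen, K{\i}l{\i}n\c{c}-Karzan and Shen showed that the usual guarantees for convex bilevel algorithms force convergence to the optimal value exactly when strong duality holds. They gave two sufficient conditions: compactness of the solution set, and a distance condition on the lower level. We determine how far these can be weakened for real-valued convex objectives on $\R^n$.

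Suppose first that the domain is polyhedral or has a lower-level solution in its relative interior. Then finitely many values and subgradients of the lower-level function can certify strong duality if and only if the solution set is compact or a Lagrange multiplier exists. Knowing the whole lower-level solution set only allows compactness to be taken modulo the lines in that set. On every remaining instance whose lower-level function is $C^\infty$ with Lipschitz gradient, we create a duality gap while preserving this smoothness, that set, and all derivatives along it and at any finitely many further points. Second, we show that the distance condition is necessary for strong duality with all upper-level objectives, across all lower-level problems with a given solution set, exactly when that set is a Hausdorff limit of circumscribed polyhedra.
\end{abstract}

\section{Introduction}

Let $X\subset\R^n$ be closed and convex, and let $g$ be a convex function. The lower-level problem and its solution set are
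\[
g^*:=\min_{x\in X}g(x),\qquad X_g:=\{x\in X: g(x)=g^*\}.
\]
The \emph{convex bilevel problem} breaks ties in $X_g$ with a second convex function $f$:
\begin{equation}\label{eq:bilevel}
f^*:=\min_{x\in X_g}f(x),\qquad X^*:=\{x\in X_g: f(x)=f^*\}.
\end{equation}
Writing its constraint as $g(x)\le g^*$ gives the Lagrange dual
\[
d^*:=\sup_{\lambda\ge0}q(\lambda),\qquad q(\lambda):=\inf_{x\in X}\{f(x)+\lambda(g(x)-g^*)\}.
\]
\emph{Strong duality} means $d^*=f^*$, and a \emph{multiplier} is a $\lambda\ge0$ with $q(\lambda)=f^*$. Slater's condition never holds here, so neither is automatic.

Algorithms for \eqref{eq:bilevel} are typically shown to produce points $x_t\in X$ with
\begin{equation}\label{eq:weak}
\limsup_{t\to\infty}f(x_t)\le f^*,\qquad g(x_t)\to g^*.
\end{equation}
Giang-Tran et al.\ \cite[Theorem 1]{GHKS} proved that \eqref{eq:weak} forces $f(x_t)\to f^*$ if and only if strong duality holds. They derived strong duality, without requiring a multiplier, from either of two conditions \cite[Proposition 1 and proof of Proposition 2]{GHKS}.

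\begin{condition}\label{c:dist}
Every sequence in $X$ with $g(x_t)\to g^*$ has $\Dist(x_t,X_g)\to0$.
\end{condition}
\begin{condition}\label{c:compact}
$X^*$ is compact.
\end{condition}

\paragraph{Contributions.} We find the limit to which each condition can be improved.

Condition~\ref{c:compact} can be confirmed from finitely many evaluations of $g$ and its subgradients, and so can the existence of a multiplier. One might hope for a third such criterion, covering some problems with unbounded $X^*$ and no multiplier. Section~\ref{s:hidden} shows that there is none, provided $X$ is polyhedral or $X_g$ meets its relative interior (Corollary~\ref{cor:finite}). The obstruction is present on \emph{every} such problem. If $X_g$ is also revealed, the only gain is that its lines can be factored out (Theorem~\ref{t:first}). When $g$ has a Lipschitz gradient, nothing more is gained from its derivatives of any order, even at all points of $X_g$ (Theorem~\ref{t:smooth}). In particular, second-order conditions holding uniformly along $X_g$ do not help.

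Condition~\ref{c:dist} does not involve $f$, so it gives strong duality for all upper-level objectives at once. Section~\ref{s:dist} settles the converse. Given $X_g$, we compute how far minimizing sequences can stay from $X_g$ when strong duality holds for all objectives (Theorem~\ref{t:alpha}). The answer is the same when every objective has a multiplier. This addresses a question in \cite[Section 4]{GHKS} about what dual solvability implies for approximating sequences.

\paragraph{Related work.} The closest result we know is by Ernst and Volle \cite{EV}. They characterize the objectives, and the feasible sets, for which a convex program has no gap whatever the remaining data are. We fix the objective and the feasible set together, and the constraint function we construct must also reproduce the derivatives of a given one. Zhang et al.\ \cite{ZCXZ} show that zero-respecting methods cannot approximate $f^*$ within a fixed budget. Their hard instances depend on the budget and have compact domains, hence no gap. The role of multipliers in \eqref{eq:bilevel} is developed in \cite{FT}. Their connection with exact finite relaxations, which is our Lemma~\ref{l:cut}, is classical in semi-infinite programming \cite{GL}. We also use the standard passage between smooth and nonsmooth convex interpolation by conjugation (see \cite{THG}) and the regularized maximum \cite[Chapter I]{Dem}.

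For Section~\ref{s:dist}, dual characterizations of a zero gap under all linear perturbations appear in \cite{JL}. Examples separating multiplier rules from linear error bounds appear in \cite{BBT}. We instead determine, for every set, the worst possible limiting distance. Banakh and Hetman \cite{BH} characterize Hausdorff limits of polyhedra by the absence of certain infinite sets at positive distance. Lemma~\ref{l:seq} is in that spirit, and its proof uses the description of limits at infinity by orthonormal directions from \cite{DST}.

\paragraph{Notation and basic assumption.} Norms and distances are Euclidean. The convex conjugate of $G$ is $G^c$, and $N_C(c)$ is the normal cone of $C$ at $c$. A function is \emph{$L$-smooth} if its gradient is $L$-Lipschitz, where $L>0$. We fix the $C^\infty$ function $\phi$ with $\phi=0$ on $(-\infty,0]$ and $\phi''(s)=\exp(-1/s)$ for $s>0$. It is convex and nondecreasing, $\phi''\le1$, and $\phi(s)/s\to\infty$ as $s\to\infty$. The following holds throughout.

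\begin{assumption}\label{a:basic}
$X\subset\R^n$ is closed and convex, $f,g:\R^n\to\R$ are convex, and \eqref{eq:bilevel} has a solution $x^*$.
\end{assumption}

In \cite{GHKS} the functions need only be defined on $X$. Our stronger assumption guarantees subgradients. In particular, there is $u\in N_{X_g}(x^*)$ with $-u\in\partial f(x^*)$, so that
\begin{equation}\label{eq:lin}
f(x)\ \ge\ f^*-u^\top(x-x^*)\ \ge\ f^*-\|u\|\Dist(x,X_g)\qquad\text{for all }x.
\end{equation}
We use two facts about rays without further comment \cite[Theorems 8.3 and 8.6]{Roc}. A closed convex set containing one ray of direction $e$ contains the ray of direction $e$ from each of its points; such an $e$ is a \emph{recession direction}. A convex function on $\R^n$ that is bounded above on one ray of direction $e$ is nonincreasing along $e$ everywhere.

\section{Certificates and hidden duality gaps}\label{s:hidden}

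Different lower-level functions can define the same bilevel problem and have different duals.

\begin{definition}
A \emph{substitute} for $g$ is a convex $\tilde g:\R^n\to\R$ whose minimum over $X$ is $g^*$ and whose set of minimizers over $X$ is $X_g$. A \emph{record} is a finite set of pairs $(z,v)$ with $z\in\R^n$ and $v\in\partial g(z)$. A convex function $\tilde g$ \emph{matches} the record if $\tilde g(z)=g(z)$ and $v\in\partial\tilde g(z)$ for each pair.
\end{definition}

The next example shows the mechanism that we will exploit.

\begin{example}\label{ex:first}
Let $X=\{x\in\R^2:x_1\ge0\}$, $f(x)=x_2$ and $g(x)=x_2^2/2$. Then $X^*=X_g$ is a ray and $f^*=0$. Since $q(\lambda)=-1/(2\lambda)$, strong duality holds without a multiplier. Take a Lipschitz convex $\omega:\R\to\R$ that vanishes to infinite order at $0$ and is positive elsewhere, and put
\[
\tilde g(x):=\max_{v\in\R}\{vx_2-v^2/2-x_1\omega(v)\}.
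\]
On $X$ we have $g(x)-x_1\omega(x_2)\le\tilde g(x)\le g(x)$, so the two functions agree to infinite order along $X_g$. Small values of $v$ show that $\tilde g(x)>0$ when $x_2\ne0$, so $\tilde g$ is a substitute. Yet $\tilde g(t,x_2)\to0$ as $t\to\infty$ for every $x_2$, and its dual value is $-\infty$.
\end{example}

This does not work along a full line of $X_g$, because every substitute is constant in that direction. We therefore factor out the lines. Let $E$ be the lineality space of $X_g$, and let $\bar f(x):=\inf_{d\in E}f(x+d)$.

\begin{condition}\label{c:lines}
The set $\{x\in X_g\cap E^\perp:\bar f(x)=f^*\}$ is bounded.
\end{condition}

If $X_g$ contains no line, this is Condition~\ref{c:compact}. We also need a mild assumption on the domain, which covers $X=\R^n$.

\begin{assumption}\label{a:dom}
$X$ is polyhedral, or $X_g$ meets the relative interior of $X$.
\end{assumption}

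\begin{theorem}\label{t:first}
Under Assumption~\ref{a:dom}, the following are equivalent.
\begin{enumerate}[(a)]
\item There is a record such that strong duality holds for every substitute matching it.
\item Condition~\ref{c:lines} holds, or a multiplier exists.
\end{enumerate}
\end{theorem}

The main result is that smoothness and higher derivatives add no further cases.

\begin{theorem}\label{t:smooth}
Suppose that Assumption~\ref{a:dom} holds, Condition~\ref{c:lines} fails, and no multiplier exists. Let $g$ be $L$-smooth and of class $C^k$, where $1\le k\le\infty$. For every finite $Z\subset\R^n$ and every $L'>L$, there is an $L'$-smooth substitute $\tilde g$ of class $C^k$ such that:
\begin{enumerate}[(i)]
\item $\tilde g$ and $g$ have the same derivatives of all orders from $0$ to $k$ at every point of $X_g\cup Z$;
\item on some ray $x_t=y+te$ in $X$, we have $\tilde g(x_t)\to g^*$ and $f(x_t)\le f(y)<f^*$.
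\end{enumerate}
\end{theorem}

By (ii), the dual value for $\tilde g$ is at most $f(y)$, so strong duality fails. The sequence $x_t$ satisfies \eqref{eq:weak} for $\tilde g$, while by \eqref{eq:lin} it stays a fixed distance away from $X_g$.

Two lemmas are common to both proofs. The first supplies the point $y$. The second supplies a function that excludes all points outside a given set but fades in the direction $e$.

\begin{lemma}\label{l:cut}
Suppose that Assumption~\ref{a:dom} holds and no multiplier exists. Let $\hat g\le g$ be a maximum of finitely many affine functions. Then every neighborhood of $x^*$ contains a point $y\in X$ with $\hat g(y)\le g^*$ and $f(y)<f^*$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{l:cut}]
It suffices to find one such $y$ in $X$, since by convexity we can then move it toward $x^*$. Write $\hat g=\max_i\ell_i$. If there is no such $y$, the minimum of $f$ over $\{x\in X:\ell_i(x)\le g^*\text{ for all }i\}$ is $f^*$. A convex program with finite value, affine constraints, and a feasible point in the relative interior of its domain has Lagrange multipliers \cite[Theorem 28.2]{Roc}. If $X$ is polyhedral, we apply this on $\R^n$ with the inequalities of $X$ among the constraints. In either case there are $\lambda_i\ge0$ with $f+\sum_i\lambda_i(\ell_i-g^*)\ge f^*$ on $X$. Since $\ell_i\le g$, the number $\sum_i\lambda_i$ is a multiplier, a contradiction.
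\end{proof}

\begin{lemma}\label{l:fade}
Let $D$ be a nonempty closed convex set for which $e$ is a recession direction and $-e$ is not. There is a convex $C^\infty$ function $\psi:\R^n\to[0,\infty)$ such that:
\begin{enumerate}[(i)]
\item $\psi$ and all its derivatives vanish on $D$;
\item $\psi>0$ and $e^\top\nabla\psi<0$ outside $D$;
\item $\psi(y+te)\to0$ as $t\to\infty$, for every $y$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{l:fade}]
Choose $x\in D$ and $s>0$ with $x-se\notin D$. Separating this point from $D$ gives an affine function $b_0$ with $b_0\le0$ on $D$ and $e^\top\nabla b_0<0$. For any $z\notin D$ there is an affine $b$ with $b\le0$ on $D$ and $b(z)>0$, and necessarily $e^\top\nabla b\le0$. Adding a small positive multiple of $b_0$ makes the last inequality strict. By Lindel\"of's theorem, countably many such functions $b_1,b_2,\dots$ suffice for the open sets $\{b_j>0\}$ to cover $\R^n\setminus D$.

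Put $\psi:=\sum_{j\ge1}\theta_j\,\phi\circ b_j$. Here $\theta_j>0$ is so small that the derivatives of orders $0,\dots,j$ of the $j$th term are bounded by $2^{-j}$ on the ball of radius $j$ about the origin. The series can be differentiated term by term, which gives (i) and (ii). Each term decreases to $0$ along $y+te$, so dominated convergence gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:first}]
\emph{Removing lines.} The set $X$, the function $g$ and all substitutes are invariant under translation by $E$. The function $\bar f$ is convex, is nowhere $+\infty$, and equals $f^*$ at $x^*$, so it is real-valued. Thus $(\bar f,g,X\cap E^\perp)$ is a problem on $E^\perp$ that satisfies Assumptions~\ref{a:basic} and~\ref{a:dom} and has optimal value $f^*$. Its substitutes correspond to the original ones by composition with the orthogonal projection onto $E^\perp$. This correspondence preserves dual functions and smoothness, and it preserves matching once the query points are projected. Condition~\ref{c:lines} is Condition~\ref{c:compact} for the new problem. We may therefore assume that $X_g$ contains no line.

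Since $x^*$ minimizes $g$ over $X$, there is $v^*\in\partial g(x^*)$ for which $\ell(x):=g^*+(v^*)^\top(x-x^*)$ satisfies
\[
\ell\le g\ \text{ on }\R^n,\qquad \ell\ge g^*\ \text{ on }X,\qquad\text{and hence}\quad \ell=g^*\ \text{ on }X_g.
\]

\emph{(b) implies (a).} If $X^*$ is compact, every substitute satisfies Condition~\ref{c:compact}, and the empty record works. If $\lambda$ is a multiplier, then $x^*$ minimizes $f+\lambda g$ over $X$. So there are $w\in\partial f(x^*)$ and $v\in\partial g(x^*)$ with $(w+\lambda v)^\top(x-x^*)\ge0$ on $X$. Any convex $\tilde g$ matching $\{(x^*,v^*),(x^*,v)\}$ then attains its minimum $g^*$ over $X$ at $x^*$, and satisfies $f+\lambda(\tilde g-g^*)\ge f^*$ on $X$. Hence $\lambda$ is a multiplier for $\tilde g$ too.

\emph{(a) implies (b).} Suppose that (b) fails, and let $Z$ be the set of points of any record. Since $X^*$ is unbounded, it contains a ray $x^*+te$ with $\|e\|=1$. Then $e$ is a recession direction of $X$, the functions $f$ and $g$ are nonincreasing along $e$, and $\ell$ is constant along $e$. Let
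\[
D:=\overline{\operatorname{conv}}\bigl(X_g\cup\{z\in Z:g(z)=\ell(z)\}\bigr).
\]
The zero set of $g-\ell\ge0$ is closed and convex, so $g=\ell$ on $D$. Consequently
\begin{equation}\label{eq:D}
X_g=\{x\in X\cap D:\ell(x)=g^*\}.
\end{equation}
The set $D$ contains $X_g$ and lies within bounded distance of it, so the two have the same recession directions. As $X_g$ contains no line, Lemma~\ref{l:fade} applies and gives $\psi$.

Let $\hat g$ be the maximum of $\ell$ and the recorded affine functions $g(z)+v^\top(\cdot-z)$. Choose $\epsilon>0$ such that $\ell+\epsilon\psi\le g$ on $Z$. This is possible because $\psi$ vanishes at the points of $Z$ where $g=\ell$. Then
\[
\tilde g:=\max\{\hat g,\ \ell+\epsilon\psi\}
\]
matches the record, and by \eqref{eq:D} it is a substitute. Take $y$ from Lemma~\ref{l:cut}. Since $\hat g\le g$, the function $\hat g$ is nonincreasing along $e$. Therefore
\[
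g^*\le\tilde g(y+te)\le g^*+\epsilon\psi(y+te)\to g^*,\qquad f(y+te)\le f(y)<f^*,
\]
and strong duality fails for $\tilde g$.
\end{proof}

This substitute has kinks and discards the curvature of $g$. Repairing it by a partition of unity could destroy convexity, since the Hessian of $g$ may be singular. We instead modify the conjugate, where adding a convex penalty preserves convexity and, by the next lemma, smoothness.

\begin{lemma}\label{l:dual}
Let $G:\R^n\to\R$ be convex and $C^k$, with $k\ge1$. Let $\beta:\R^n\to[0,\infty]$ be closed and convex, have bounded domain, and vanish at some gradient of $G$. Then
\begin{equation}\label{eq:H}
H(x):=\max_v\{v^\top x-G^c(v)-\beta(v)\}
\end{equation}
is real-valued and convex, $H\le G$, and $H(x)=G(x)$ whenever $\beta(\nabla G(x))=0$. If $k\ge2$ and $\beta$ is finite and $C^\infty$ near a maximizer in \eqref{eq:H}, then $H$ is $C^k$ near $x$.
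\end{lemma}
\begin{proof}[Proof of Lemma~\ref{l:dual}]
The function $G^c+\beta$ is closed and proper with bounded domain, so the maximum is finite and attained. The comparison with $G$ holds because $v^\top x-G^c(v)\le G(x)$, with equality at $v=\nabla G(x)$.

Let $v$ be a maximizer near which $\beta$ is smooth. Then $x\in\partial G^c(v)+\nabla\beta(v)$, so $p:=x-\nabla\beta(v)$ satisfies $\nabla G(p)=v$. The map $T(p'):=p'+\nabla\beta(\nabla G(p'))$ is $C^{k-1}$ near $p$ and sends $p$ to $x$. Its Jacobian $I+\nabla^2\beta(v)\nabla^2G(p)$ is invertible, because a product of two positive semidefinite matrices has nonnegative eigenvalues. So $T$ has a local $C^{k-1}$ inverse. For $x'$ near $x$, the vector $\nabla G(T^{-1}x')$ satisfies the optimality condition for \eqref{eq:H} at $x'$, and thus lies in $\partial H(x')$. A convex function with a continuous selection of subgradients is differentiable. Hence $\nabla H=\nabla G\circ T^{-1}$ near $x$, and this map is $C^{k-1}$.
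\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:smooth}]
Remove the lines of $X_g$, and define $e,\ell,D,\psi$ from $Z$, as in the proof of Theorem~\ref{t:first}. We build one convex piece that reproduces the derivatives on $D$ and fades along $e$. Further pieces reproduce the derivatives at the remaining points, and we then join them.

\emph{Step 1: undoing the smoothing.} For convex $F:\R^n\to\R$, let $\env F(x):=\min_p\{F(p)+\frac{L'}2\|x-p\|^2\}$ be its Moreau envelope. It is convex and $L'$-smooth, is at most $F$, and has the same minimum and minimizers as $F$. If $F$ is differentiable at $p$ and $x=p+\nabla F(p)/L'$, then
\begin{equation}\label{eq:env}
\env F(x)=F(p)+\frac{\|\nabla F(p)\|^2}{2L'},\qquad \nabla\env F(x)=\nabla F(p).
\end{equation}
If $F$ is $C^k$ with $k\ge2$, the map $p\mapsto x$ is a $C^{k-1}$ diffeomorphism. So $\env F$ is $C^k$, and its derivatives up to order $k$ at $x$ are determined by those of $F$ at $p$. For $k=1$ these conclusions need only differentiability of $F$ at $p$.

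Put $h:=g-\ell$ and $\mu:=1/L-1/L'>0$. Since $h^c$ is $1/L$-strongly convex, $h^c-\|\cdot\|^2/(2L')$ is closed and $\mu$-strongly convex. It is therefore the conjugate of a convex $C^1$ function $G:\R^n\to\R$, and $h=\env G$. The map $p(x):=x-\nabla h(x)/L'$ is a bijection with $\nabla G(p(x))=\nabla h(x)$. For $k\ge2$ it is a $C^{k-1}$ diffeomorphism, as $L<L'$, so $G$ is $C^k$. Moreover $G\ge0$ and $G=0$ on $D$. Hence $G$ is nonincreasing along $e$, and $p(x)=x$ on $D$.

Let $Z':=\{p(z):z\in Z,\ \nabla h(z)\ne0\}$. The other points of $Z$ lie in $D$. Let $v_1,\dots,v_N$ be the distinct values of $\nabla G$ on $Z'$. They are nonzero, so $G>0$ on $Z'$. Fix $\delta\in(0,1]$ such that $0,v_1,\dots,v_N$ are at mutual distances at least $2\delta$ and
\begin{equation}\label{eq:delta}
\delta\Dist(p,D)<G(p)\qquad\text{for all }p\in Z'.
\end{equation}
Define $\beta_0(v):=\phi\bigl((\delta^2-\|v\|^2)^{-1}-2\delta^{-2}\bigr)$ for $\|v\|<\delta$, and $\beta_0(v):=\infty$ otherwise. This function is closed and convex, is $C^\infty$ on its open domain, and vanishes for $\|v\|\le\delta/2$.

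\emph{Step 2: a penalty on gradients orthogonal to $e$.} Put $G_0:=G+\psi$ and $\sigma(v):=-e^\top v$. We have $\nabla G_0=0$ on $D$ and $\sigma(\nabla G_0)>0$ outside $D$. By compactness,
\[
\kappa(r):=\inf\{\sigma(\nabla G_0(x)):\|x\|\le1/r,\ \|\nabla G_0(x)\|\ge r\}
\]
lies in $(0,\infty]$ for every $r>0$. It is nondecreasing in $r$. Let
\[
\chi(v):=\sum_{j\ge1}2^{-j}\min\{1,\kappa(1/j)\}\,\phi(\|v\|-1/j).
\]
Then $\chi$ is convex, $\chi(0)=0$, and $\chi$ is positive and $C^\infty$ away from $0$. Only terms with $1/j<\|v\|$ contribute, and $\phi(1)\le1$, so
\begin{equation}\label{eq:chi}
\chi(v)\le\kappa(\|v\|)\qquad\text{for }0<\|v\|\le1.
\end{equation}
Define
\[
\beta_1(v):=\begin{cases}\sigma(v)\,\phi\bigl(\chi(v)/\sigma(v)-1\bigr)&\text{if }\sigma(v)>0,\\ 0&\text{if }v=0,\\ \infty&\text{otherwise.}\end{cases}
\]
On $\{\sigma>0\}$ this function is $C^\infty$. It is convex there because the perspective $(a,s)\mapsto s\phi(a/s-1)$ is convex and nondecreasing in $a$. The inequality $\chi(\theta v)\le\theta\chi(v)$ for $\theta\in[0,1]$ extends convexity to segments ending at $0$. Finally, $\beta_1$ is closed: it is nonnegative, and it tends to $\infty$ at every $v\ne0$ with $\sigma(v)=0$, since $\phi$ is superlinear.

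\emph{Step 3: the piece near $D$.} Apply Lemma~\ref{l:dual} to $G_0$ and $\beta_0+\beta_1$, and call the result $H_0$. It is $\delta$-Lipschitz, and the choice $v=0$ in \eqref{eq:H} gives the value $0$, so $H_0\ge0$. The open set
\[
U:=\{x:\|\nabla G_0(x)\|<\delta/2,\ \|x\|\,\|\nabla G_0(x)\|<1\}
\]
contains $D$. If $x\in U$ and $v=\nabla G_0(x)\ne0$, then $\sigma(v)\ge\kappa(\|v\|)\ge\chi(v)$ by \eqref{eq:chi}. Thus both penalties vanish at $\nabla G_0(x)$ for every $x\in U$, and
\[
H_0=G+\psi\quad\text{on }U.
\]
The zero set of $H_0$ is convex and meets $U$ exactly in $D$, so it equals $D$. At $x\notin D$, a maximizer in \eqref{eq:H} is therefore nonzero, and both penalties are smooth near it. For $k\ge2$ it follows that $H_0$ is $C^k$ everywhere.

We claim that
\begin{equation}\label{eq:fade}
H_0(y+te)\to0\quad\text{as }t\to\infty,\text{ for every }y.
\end{equation}
Let $w_t$ be a maximizer at $y+te$, so $\|w_t\|<\delta$ and $\sigma(w_t)\ge0$. Since $G_0^c(v)\ge v^\top x^*$,
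\[
0\le H_0(y+te)\le w_t^\top(y-x^*)-t\sigma(w_t)-\beta_1(w_t).
\]
Hence $\sigma(w_t)\to0$ and $\beta_1(w_t)$ is bounded. As $\beta_1$ is closed, the only possible cluster point of $w_t$ is $0$. The same display then gives \eqref{eq:fade}.

\emph{Step 4: the pieces near $Z'$.} For $1\le i\le N$, apply Lemma~\ref{l:dual} to $G$ and $\beta_0(\cdot-v_i)$, and call the result $H_i$. It equals $G$ near every point where $\nabla G=v_i$, and it is $C^k$ everywhere if $k\ge2$. It is nonincreasing along $e$, since $H_i\le G$. Strong convexity of $G^c$ gives $v^\top x-G^c(v)\le G(x)-\frac\mu2\|v-\nabla G(x)\|^2$. By the choice of $\delta$,
\begin{equation}\label{eq:margin}
H_i(x)\le G(x)-\mu\delta^2/2\qquad\text{whenever }\nabla G(x)\in\{0,v_1,\dots,v_N\}\setminus\{v_i\}.
\end{equation}
So on $D$, the piece $H_0$ exceeds every other piece by at least $\mu\delta^2/2$. At $p\in Z'$ with $\nabla G(p)=v_i$, the piece $H_i$ strictly exceeds all others, by \eqref{eq:margin} and, for $H_0$, by \eqref{eq:delta}. Choose $\eta>0$ such that all these margins are larger than $2\eta$.

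\emph{Step 5: joining the pieces.} Let $M(s_0,\dots,s_N):=\mathbb E\max_i(s_i+\xi_i)$, where the $\xi_i$ are independent with an even $C^\infty$ density supported in $[-\eta,\eta]$. Then $M$ is $C^\infty$, convex and nondecreasing. It is at least $\max_is_i$, and it equals $s_i$ whenever $s_i$ exceeds all other arguments by at least $2\eta$. Put
\[
\tilde G:=M(H_0,\dots,H_N),\qquad \tilde g:=\ell+\env\tilde G.
\]
The function $\tilde G$ is convex, and it is $C^k$ if $k\ge2$. It equals $G+\psi$ near $D$ and $G$ near $Z'$. By Lemma~\ref{l:fade}(i), it has the same derivatives as $G$ up to order $k$ on $D\cup Z'$. Step~1 now shows that $\tilde g$ is $L'$-smooth and $C^k$, and that (i) holds. Since $\tilde G\ge H_0$, the function $\env\tilde G$ is nonnegative and vanishes exactly on $D$. By \eqref{eq:D}, $\tilde g$ is a substitute.

On a neighborhood of $x^*$ we have $H_i<-2\eta$ for all $i\ge1$. Lemma~\ref{l:cut} with $\hat g=\ell$ gives $y\in X$ in this neighborhood with $\ell(y)=g^*$ and $f(y)<f^*$. The pieces $H_1,\dots,H_N$ stay below $-2\eta$ along $y+te$, so $\tilde G=H_0$ on this ray. Thus
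\[
g^*\le\tilde g(y+te)\le g^*+H_0(y+te)\to g^*
\]
by \eqref{eq:fade}, while $f(y+te)\le f(y)$. This proves (ii).
\end{proof}

An algorithm does not usually know $X_g$. Without that knowledge, Condition~\ref{c:compact} cannot be weakened at all.

\begin{corollary}\label{cor:finite}
Under Assumption~\ref{a:dom}, the following are equivalent.
\begin{enumerate}[(a)]
\item There is a record such that strong duality holds for every convex $\tilde g:\R^n\to\R$ that matches it and defines a solvable bilevel problem with $f$ and $X$.
\item Condition~\ref{c:compact} holds, or a multiplier exists.
\end{enumerate}
If (b) fails and $g$ is $L$-smooth and $C^k$, then for every finite $Z$ and $L'>L$ there is an $L'$-smooth convex $C^k$ function that agrees with $g$ to order $k$ on $Z$ and defines a solvable problem with a duality gap.
\end{corollary}
\begin{proof}[Proof of Corollary~\ref{cor:finite}]
The proof of Theorem~\ref{t:first} already gives (a) when a multiplier exists. Suppose that $X^*$ is compact. Let $K$ be the compact set of unit recession directions of $X$ along which $f$ is nonincreasing. For $e\in K$, the function $g$ is not nonincreasing along $e$, since otherwise $X^*$ would contain a ray. So $v^\top e>0$ for some subgradient $v$ of $g$, and finitely many subgradients serve all $e\in K$. A function matching such a record is unbounded above on every ray with direction in $K$. Its bilevel solution set therefore contains no ray and is compact, which gives (a).

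Now let (b) fail, let $Z$ be finite, and take a ray $x^*+te$ in $X^*$ with $\|e\|=1$. Put $g'(x):=g(x)+\epsilon\phi(-e^\top x-R)$ with $\epsilon>0$. For large $R$, we have $g'=g$ near $Z\cup\{x^*\}$ and $X_{g'}=\{x\in X_g:e^\top x\ge-R\}$, and Assumption~\ref{a:dom} persists. The ray still consists of solutions, and $e$ is orthogonal to the lineality space of $X_{g'}$. So Condition~\ref{c:lines} fails for $g'$. A multiplier $\lambda$ for $g'$ would make $x^*$ a local, hence global, minimizer of $f+\lambda g$ on $X$, so there is none. Apply Theorem~\ref{t:first} to $g'$, or Theorem~\ref{t:smooth} after choosing $\epsilon<L'-L$.
\end{proof}

Three restrictions in these results cannot be removed.

\begin{example}
\emph{The domain.} Let $X=\{x\in\R^3:x_1^2+x_2^2\le1,\ x_3\ge0\}$, $f(x)=x_1$ and $g(x)=x_2$, so that Assumption~\ref{a:dom} fails. Here $X^*=X_g$ is a ray, $f^*=0$, and $q(\lambda)=\lambda-\sqrt{1+\lambda^2}$ tends to $0$ without reaching it. Every substitute matching a nonempty record is at least $g$, so it inherits strong duality.

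\emph{Finiteness of $Z$.} In Example~\ref{ex:first}, agreement to first order at $(0,-\theta)$ gives
\begin{equation}\label{eq:theta}
\tilde g(x)\ge-\theta x_2-\theta^2/2.
\end{equation}
For $\theta>0$ this makes the dual value at least $-\theta/2$. So agreement at the points $(0,-1/j)$, $j\ge1$, forces strong duality.

\emph{The slack $L'>L$.} In the same example, let $\tilde g$ be a $1$-smooth substitute that agrees with $g$ to first order at $0$ and at $v=(0,-1)$. Then $\tilde g^c$ is $1$-strongly convex, with $\tilde g^c(0)=0$ and $\tilde g^c(v)=1/2$. Hence $\tilde g^c(\theta v)\le\theta^2/2$ for all $\theta\in[0,1]$. This gives \eqref{eq:theta}, and again strong duality holds.
\end{example}

\section{Multipliers and the distance condition}\label{s:dist}

We now fix the lower level and let $f$ vary; Assumption~\ref{a:dom} is no longer needed. Call $f$ \emph{admissible} if it is convex, real-valued on $\R^n$, and attains its minimum over $X_g$. Condition~\ref{c:dist} gives strong duality for every admissible $f$. We measure its failure by
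\[
\rho(g):=\sup\Bigl\{\limsup_{t\to\infty}\Dist(x_t,X_g):x_t\in X,\ g(x_t)\to g^*\Bigr\}\in[0,\infty].
\]

\begin{definition}
Let $C\subset\R^n$ be nonempty, closed and convex. A \emph{circumscribed polyhedron} is a finite intersection of sets $\{x:u^\top(x-c)\le0\}$ with $c\in C$ and $u\in N_C(c)$. We put
\[
\alpha(C):=\inf_P\ \sup_{x\in P}\Dist(x,C)\in[0,\infty],
\]
where $P$ ranges over the circumscribed polyhedra.
\end{definition}

Thus $\alpha(C)=0$ exactly when $C$ is a Hausdorff limit of such polyhedra. This geometric quantity is the best bound on $\rho$ that duality can provide.

\begin{theorem}\label{t:alpha}
Let $C\subset\R^n$ be nonempty, closed and convex.
\begin{enumerate}[(a)]
\item If $X_g=C$ and strong duality holds for every admissible linear $f$, then $\rho(g)\le\alpha(C)$.
\item For $X=\R^n$, there is a $1$-Lipschitz convex $g$ with $X_g=C$ and $\rho(g)=\alpha(C)$ such that every admissible $f$ has a multiplier.
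\item For $X=\R^n$, there is a $1$-smooth convex $g$ with $X_g=C$ and $\rho(g)=\alpha(C)$ such that strong duality holds for every admissible $f$.
\end{enumerate}
\end{theorem}

The definition of $\alpha$ gives distant points satisfying any finitely many supporting inequalities. We need one sequence that approximately satisfies all of them, at a common rate.

\begin{lemma}\label{l:seq}
There is a sequence $\{x_t\}_{t\ge1}\subset\R^n$ with $\liminf_t\Dist(x_t,C)\ge\alpha(C)$ and
\[
\sup_{t\ge1}\ t\,u^\top(x_t-c)<\infty\qquad\text{for every }c\in C\text{ and }u\in N_C(c).
\]
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{l:seq}]
Consider the sets $\{x\in P:\Dist(x,C)>r\}$, with $P$ circumscribed and $r<\alpha(C)$ real. Any finitely many of them intersect, so all belong to one ultrafilter $\mathcal U$ on $\R^n$.

Let $\pi_0$ be the identity. If $\|\pi_jx\|\to\infty$ along $\mathcal U$, let $e_{j+1}$ be the limit of $\pi_jx/\|\pi_jx\|$, and let $\pi_{j+1}$ be the orthogonal projection onto $\{e_1,\dots,e_{j+1}\}^\perp$. The vectors $e_j$ are orthonormal. So the process stops at some $m\le n$, where $\pi_mx$ has a finite limit $\bar x$ along $\mathcal U$. Take real numbers $r_t<\alpha(C)$ tending to $\alpha(C)$. For each $t$, the finitely many requirements
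\[
\Dist(x,C)>r_t,\qquad\|\pi_mx-\bar x\|<\frac1t,\qquad\|\pi_jx\|>t,\quad\Bigl\|\frac{\pi_jx}{\|\pi_jx\|}-e_{j+1}\Bigr\|<\frac1t\quad(0\le j<m)
\]
hold together on a set in $\mathcal U$. Choose $x_t$ in this set.

Fix $c\in C$ and $u\in N_C(c)$. The set $\{x:u^\top(x-c)\le0\}$ belongs to $\mathcal U$. If $u$ is orthogonal to $e_1,\dots,e_m$, then $u^\top x=u^\top\pi_mx$. Hence $u^\top(\bar x-c)\le0$ and $u^\top(x_t-c)\le\|u\|/t$. Otherwise, take the first $j$ with $u^\top e_{j+1}\ne0$. Then $u^\top x=u^\top\pi_jx$ tends to infinity with the sign of $u^\top e_{j+1}$, both along $\mathcal U$ and along $x_t$. The sign must be negative, so $u^\top(x_t-c)\le0$ for large $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:alpha}]
(a) Let $P=\bigcap_i\{x:u_i^\top(x-c_i)\le0\}$ be circumscribed, and let $x_t\in X$ satisfy $g(x_t)\to g^*$. The function $f(x)=-u_i^\top x$ is admissible, and $\liminf_tf(x_t)\ge q(\lambda)$ for every $\lambda\ge0$. Strong duality gives $\limsup_tu_i^\top(x_t-c_i)\le0$. By Hoffman's bound \cite{Hof}, the distance to a nonempty polyhedron is at most a constant times the largest violation of its inequalities. Hence $\Dist(x_t,P)\to0$, and $\limsup_t\Dist(x_t,C)\le\sup_{x\in P}\Dist(x,C)$. Take the infimum over $P$.

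(b) Take $x_t$ from Lemma~\ref{l:seq}. Let $g$ be the supremum of all affine functions $b$ with
\[
\|\nabla b\|\le1,\qquad b\le0\text{ on }C,\qquad b(x_t)\le1/t\text{ for all }t.
\]
Then $g$ is convex and $1$-Lipschitz, $0\le g\le\Dist(\cdot,C)$, and $g(x_t)\le1/t$. By the lemma, for $c\in C$ and $u\in N_C(c)$, the function $u^\top(\cdot-c)/\lambda$ is one of the competitors once $\lambda$ is large. For such $\lambda$,
\begin{equation}\label{eq:dom}
\lambda g(x)\ge u^\top(x-c)\qquad\text{for all }x.
\end{equation}
For $x\notin C$, take $c$ to be its projection onto $C$ and $u=x-c$. This shows $g(x)>0$, so $X_g=C$. For admissible $f$, combining \eqref{eq:lin} with \eqref{eq:dom} at $c=x^*$ gives $f+\lambda g\ge f^*$, so $\lambda$ is a multiplier. The sequence $x_t$ shows $\rho(g)\ge\alpha(C)$, and (a) gives equality.

(c) Let $\bar g(x):=\min_p\{g(p)+\frac12\|x-p\|^2\}$, with $g$ from (b). It is $1$-smooth, has minimum $0$ attained exactly on $C$, and satisfies $\bar g(x_t)\le1/t$. From \eqref{eq:dom} we get $\lambda\bar g(x)\ge u^\top(x-c)-\|u\|^2/(2\lambda)$ for all large $\lambda$. With \eqref{eq:lin}, this gives strong duality for every admissible $f$. As before, $\rho(\bar g)=\alpha(C)$.
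\end{proof}

\begin{corollary}\label{cor:alpha}
For a nonempty closed convex $C\subset\R^n$, the following are equivalent.
\begin{enumerate}[(a)]
\item $\alpha(C)=0$.
\item Every lower-level problem with $X_g=C$ that has strong duality for all admissible $f$ satisfies Condition~\ref{c:dist}.
\item Every lower-level problem with $X_g=C$ that has a multiplier for all admissible $f$ satisfies Condition~\ref{c:dist}.
\end{enumerate}
\end{corollary}
\begin{proof}[Proof of Corollary~\ref{cor:alpha}]
Condition~\ref{c:dist} says that $\rho(g)=0$. So (a) implies (b) by Theorem~\ref{t:alpha}(a), (b) trivially implies (c), and (c) implies (a) by Theorem~\ref{t:alpha}(b).
\end{proof}

Every value of $\alpha$ in $[0,\infty]$ occurs.

\begin{example}
Let $C=Q+K$, with $Q$ compact and convex and $K$ a polyhedral cone. Enclose $Q$ in a nearby polytope $Q'$. The normal of each inequality defining $Q'+K$ is nonpositive on $K$, so that inequality can be tightened until it touches $C$. Hence $\alpha(C)=0$.

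If $\alpha(C)<\infty$, the linear functions bounded above on $C$ are those bounded above on some polyhedron, so they form a polyhedral cone. Hence $\alpha(C)=\infty$ for every nonpolyhedral closed convex cone and for the epigraph of a parabola. For these sets a minimizing sequence can have $\Dist(x_t,X_g)\to\infty$, although every admissible objective has a multiplier.

Finally, let $B=[1,\infty)\times[0,1]^2$ and $C=\{x\in B:x_2+x_3\le\frac32-\frac1{2x_1}\}$. The polyhedron $B$ is circumscribed, so $\alpha(C)\le\sqrt2$. Any normal $u$ has $u_1\le0$. If $u_1=0$, then $u_2$ and $u_3$ are not both positive, since otherwise $u^\top x$ would have no maximum on $C$. As $(1,1,0)$ and $(1,0,1)$ lie in $C$, it follows that every supporting half-space contains $(t,1,1)$ for large $t$. Thus $\alpha(C)\ge1/(2\sqrt2)$, and rescaling $C$ gives every positive finite value.
\end{example}

\section{Conclusion}

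For real-valued convex objectives, both conditions of \cite{GHKS} have an exact limit. Under Assumption~\ref{a:dom}, compactness and the existence of a multiplier account for every instance in which finitely many evaluations of $g$ certify strong duality. Knowledge of $X_g$ adds only the removal of lines, and for smooth $g$, knowledge of all derivatives along $X_g$ adds nothing further. A guarantee for any other instance must use information of another kind, such as a global error bound or a formula for $g$. Condition~\ref{c:dist} is information of this kind. As a criterion for all upper-level objectives, it cannot be weakened when $\alpha(X_g)=0$, and it can be for every other solution set.

Our results leave open which problems with a multiplier and an unbounded solution set admit a finite certificate that \eqref{eq:weak} implies $\Dist(x_t,X^*)\to0$.

\end{document}
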